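# Steering Toward Robust Solutions Is Either Easy or NP-Hard in Matrix Sensing: A Sharp Sensitivity Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

In over-parameterized matrix sensing, second-order stationary points (SOSPs) of one instance can respond very differently to noise, and Shi and Ma (2026) propose steering optimization toward the less sensitive ones. We determine how far any such method can go. For a restricted isometry constant $\delta$, let $\kappa_\star=\sqrt{1+\delta}/(2\delta)$. For every rational $0<\delta\le3/5$, it is NP-hard to distinguish an instance with an SOSP of sensitivity $\kappa_\star$ from one in which *every* SOSP has *infinite* sensitivity. This holds with a rank-one target, arbitrarily small relative noise and near-isometry at all ranks, even when a global minimizer is supplied. Under the same isometry assumption, a spectral iteration finds any full-rank SOSP of sensitivity $\kappa<\kappa_\star$ at linear rate $\kappa/\kappa_\star$, so the threshold is exact. We also show that Gaussian noise forces a sensitivity of order at least $1/\delta$ on all SOSPs, for every operator with small $\delta$, when the dimension is large and the search rank is at least twice the target rank.

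## 1 Introduction

Matrix sensing estimates a low-rank matrix from noisy linear measurements. Given $y_w=\mathcal A(M_\star)+w$, with $M_\star\succeq0$ of rank $r_\star$, the Burer–Monteiro approach minimizes

$$
f_w(X)=\tfrac12\|\mathcal A(XX^\top-M_\star)-w\|_2^2,\qquad X\in\mathbb R^{n\times k}.
$$

The problem is over-parameterized when $k>r_\star$. Under the restricted isometry property (RIP) with a small constant, every SOSP has recovery error at most proportional to the noise (Zhang 2021). Such guarantees give no reason to prefer one SOSP to another.

Shi and Ma (2026) supply a reason. They attach a curvature margin $\mu=(1-\delta)-\rho_k^-$ to each full-rank critical point and bound its response to small noise by a multiple of $1/\mu$. They then design a guidance method aimed at lowering $\rho_k^-$, and they evaluate it experimentally.

This leaves open what steering can guarantee. If an instance has a robust solution, can an efficient algorithm find it, or at least avoid the most fragile ones? We show that the answer changes abruptly at one value of the sensitivity, which corresponds to margin zero.

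**Contributions:**

- **A lower bound for all steering methods.** Unless P = NP, no efficient method finds an SOSP of finite sensitivity, even when one of sensitivity $\kappa_\star$ exists. Nor can it improve on the automatic bound $\rho_k^-\le1+\delta$, even when $\rho_k^-=1-\delta$ is attainable.
- **A matching algorithm.** Under RIP of order $2qk$, any full-rank SOSP of sensitivity below $\frac q{q+1}\kappa_\star$ can be computed at a linear rate. The lower bound is therefore tight within a factor of two at order $2k$, and exactly tight at full order.
- **A limit under random noise.** With Gaussian noise, over-parameterization imposes a sensitivity lower bound on all SOSPs at once. The bound grows as the operator approaches an isometry.

## 2 Related Work

**Sensitivity of low-rank recovery.** Breiding and Vannieuwenhoven (2021) express the condition number of a given solution through its Riemannian Hessian. For the identity operator they obtain the inverse relative singular-value gap. Formula (2) below is the positive-semidefinite form of their expression. Recent landscape results (Zhang 2021; McRae and Zhang 2026) bound the recovery error of all SOSPs, but do not address selection by sensitivity.

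**Certificates and relaxations.** Ha, Liu, and Barber (2018) prove uniqueness of the SOSP when the gradient is small relative to the last nonzero singular value. Lemma 1 is a version of their result. Quadratic envelopes of the rank constraint (Larsson and Olsson 2016; Carlsson, Gerosa, and Olsson 2019), related to the $k$-support norm (Argyriou, Foygel, and Srebro 2012), also certify global optimality. Our iteration uses the proximal map from this literature. At full RIP order the envelope relaxation is convex, so tractability at positive margin is to be expected. At order $2k$ the iteration is singular value projection (Jain, Meka, and Dhillon 2010). What we add on this side is the threshold in terms of sensitivity and a common analysis of all the orders $2qk$.

**Hardness.** Weighted low-rank approximation is NP-hard (Gillis and Glineur 2011), as is deciding whether a general quartic has a local minimizer (Ahmadi and Zhang 2022). Neither result applies here: our operators are arbitrarily close to isometries, and a global minimizer is given. We know of no earlier complexity lower bound for finding a well-conditioned solution in matrix sensing.

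## 3 Problem Setup and Notation

Let $1\le r_\star\le k<n$ and $0<\delta<1$, and put $\ell=1-\delta$ and $L=1+\delta$. Unmarked norms are Euclidean or Frobenius, and eigenvalues are listed in decreasing order. The operator $\mathcal A:\mathbb S^n\to\mathbb R^m$ has $(\delta,s)$-RIP if

$$
\ell\|Z\|^2\le\|\mathcal A(Z)\|^2\le L\|Z\|^2\qquad\text{whenever }\operatorname{rank}Z\le s.
$$

We always assume $(\delta,2k)$-RIP. Write

$$
F_w(M)=\tfrac12\|\mathcal A(M-M_\star)-w\|^2,\qquad H=\mathcal A^*\mathcal A,\qquad G_w(M)=H(M-M_\star)-\mathcal A^*w.
$$

Let $\mathcal M_k$ and $\mathcal M_{\le k}$ be the PSD matrices of rank exactly $k$ and at most $k$. We call $M=XX^\top$ an SOSP if $\nabla f_w(X)=0$ and $\nabla^2f_w(X)\succeq0$. The set of these matrices is $\Sigma(w)$.

We use three standard facts, recorded in Shi and Ma (2026). Let $M\in\Sigma(w)$ and $G=G_w(M)$.

1. $GM=0$.
2. If $\operatorname{rank}M<k$, then $G\succeq0$.
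3. If $\operatorname{rank}M=k$, the Riemannian Hessian on $T=T_M\mathcal M_k$ is

$$
\mathcal Q=H_T-\mathcal C\succeq0,\qquad \langle\eta,\mathcal C\eta\rangle=-2\langle G,\eta M^\dagger\eta\rangle. \tag{1}
$$

Here $H_T$ is the compression of $H$ to $T$. Its spectrum lies in $[\ell,L]$, because tangent matrices have rank at most $2k$.

**Definition 1 (Margin and sensitivity).** For a rank-$k$ SOSP let $\rho(M)=\max\{0,\lambda_1(-G)\}/\lambda_k(M)$, which is the ratio $\rho_k^-$ of Shi and Ma. Set $\rho(M)=0$ at rank-deficient SOSPs. The margin and the sensitivity of $M$ are

$$
\mu(M)=\ell-\rho(M),\qquad \kappa(M)=\limsup_{e\to0}\frac{\operatorname{dist}(M,\Sigma(w+e))}{\|e\|}.
$$

The definition pairs $M$ with the nearest perturbed SOSP, so lower bounds on $\kappa$ apply to every pairing rule. The perturbation theorem of Shi and Ma amounts to integrating the bound $\kappa\le\sqrt L/\mu$ along a curve of critical points.

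## 4 Sensitivity of Rank-$k$ Critical Points

**From sensitivity to margin.** A large margin implies low sensitivity. We need a converse, and it is the source of the constant $\kappa_\star=\sqrt L/(2\delta)$. All proofs are in the appendix.

**Proposition 1.** *Let $M$ be a rank-$k$ SOSP. Then $\rho(M)\le L$, and $\kappa(M)<\infty$ if and only if $\mathcal Q\succ0$. In that case $\rho(M)<L$, the point $M$ is an isolated critical point on $\mathcal M_k$, and*

$$
\kappa(M)^2=\lambda_{\max}(\mathcal Q^{-1}H_T\mathcal Q^{-1}). \tag{2}
$$

*In all cases,*

$$
\kappa(M)\ge\frac{\sqrt L}{2\delta+\max\{\mu(M),0\}}. \tag{3}
$$

Thus $\kappa<\kappa_\star$ forces a positive margin, which has global consequences.

**Lemma 1.** *For every SOSP $M$ and every $Z\in\mathcal M_{\le k}$,*

$$
\langle G_w(M),Z-M\rangle\ge-\tfrac12\rho(M)\|Z-M\|^2. \tag{4}
$$

*Hence $F_w(Z)-F_w(M)\ge\frac12\mu(M)\|Z-M\|^2$. Both inequalities also hold at rank-$k$ first-order critical points. If $\mu(M)>2\delta$, then $M$ is the only SOSP.*

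**Random noise.** The scale $1/\delta$ also appears without any adversarial choice of noise.

**Theorem 1 (Gaussian noise).** *There is an absolute constant $c_0>0$ with the following property. Suppose $k>r_\star$ and*

$$
\varepsilon:=\delta\sqrt{\frac k{k-r_\star}}+\sqrt{\frac kn}\le c_0 .
$$

*Let $w\sim\mathcal N(0,\sigma^2I_m)$ for any $\sigma>0$. With probability at least $1-3e^{-n\varepsilon^2}$, every SOSP has rank $k$ and sensitivity at least $c_0/\varepsilon$.*

For $k\ge2r_\star$ and $n\ge k/\delta^2$, this is a constant multiple of $\kappa_\star$. The bound does not weaken as $\sigma\to0$.

## 5 Spectral Ties and the Three Steering Regimes

We now build instances whose SOSPs of finite sensitivity correspond to solutions of a Boolean system.

### 5.1 Encoding a Boolean System

Consider a system $Bs=c$ in unknowns $s\in\{\pm1\}^d$, where $0\ne B\in\mathbb Z^{p\times d}$ and $c\in\mathbb Z^p$. Put

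$$
D=100p\|B\|_F^2,\qquad k=dD+2p+1,\qquad r(a)=2(Ba-c).
$$

For $a\in\mathbb R^d$, define $x(a)\in\mathbb R^n$ as follows.

| Coordinates | Number | Value in $x(a)$ |
|---|---|---|
| target, indexed by $0$ | $1$ | $1$ |
| groups $(i,\pm)$, $i\le d$ | $D$ per group | $(1\pm a_i)/2$ |
| checks $(h,\pm)$, $h\le p$ | $1$ per check | $1\pm r_h(a)$ |
| idle | $k+1$ | $0$ |

There are two versions of an affine space $\mathcal X\subset\mathbb S^n$.

- The *basic* version is $\{\operatorname{Diag}x(a):a\in\mathbb R^d\}$.
- For the *extended* version, fix a coordinate $j_0$ in group $(d,+)$ and two idle coordinates $j_1,j_2$. In addition, let the symmetric entries at $(j_0,j_1)$ and $(j_0,j_2)$ vary freely.

Let $\Pi$ be the orthogonal projector onto the direction space of $\mathcal X$. For any rational $\Lambda>0$, set

$$
M_\star=\Lambda e_0e_0^\top,\qquad
\mathcal A(Z)=\big(\sqrt\ell\,Z,\ \sqrt{2\delta}\,\Pi^\perp Z\big),\qquad
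w=\big(\sqrt\ell\,I,\ \sqrt{2\delta}\,\Pi^\perp\operatorname{Diag}x(0)\big).
$$

Then $H=L\,\mathrm{Id}-2\delta\Pi$, so $(\delta,n)$-RIP holds, and

$$
F_w(M)=\tfrac\ell2\|M-M_\star-I\|^2+\delta\operatorname{dist}(M-M_\star,\mathcal X)^2. \tag{5}
$$

The noise does not depend on $\Lambda$, so its relative size can be made arbitrarily small.

### 5.2 Robust Points and Spectral Ties

An SOSP of (5) retains the top $k$ eigenvalues of an auxiliary matrix, and finite sensitivity requires a strict gap after the $k$-th. The eigenvalues within a group are tied, so a strict gap cannot split a group. The rank budget then forces one group per variable and all the checks to be retained. This is possible only at a solution of the system.

For a solution $s$, write $M(s)=M_\star+\operatorname{Diag}x(s)$. Let $\bar\kappa=\kappa_\star$ if $\delta\le3/5$, and $\bar\kappa=1.1$ otherwise.

**Proposition 2.** *In both versions every SOSP has rank $k$, and every solution $s$ gives a global minimizer $M(s)$ over $\mathcal M_{\le k}$ with $\rho=\ell$. Moreover:*

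1. *In the basic version, every other SOSP has $\rho=L$.*
2. *In the extended version, the SOSPs of finite sensitivity are exactly the points $M(s)$ with $s_d=-1$. They satisfy $\kappa_\star\le\kappa\le\bar\kappa$.*

All the points $M(s)$ have the same loss, spectrum, recovery error and margin. Their sensitivities can nevertheless be $\kappa_\star$ and $\infty$ within one instance.

**Theorem 2 (Hardness of steering).** *Fix a rational $\delta\in(0,1)$ and any $\zeta>0$. Consider rational instances with $(\delta,n)$-RIP, $r_\star=1$, $m=O_\delta(nk)$ and $\|w\|\le\zeta\|M_\star\|$. Each of the following distinctions is NP-hard.*

1. ***Sensitivity.** Some SOSP has $\kappa\le\bar\kappa$, versus every SOSP has $\kappa=\infty$. This holds even if a global minimizer is part of the input.*
2. ***Margin.** Some SOSP has $\rho=1-\delta$, versus every SOSP has $\rho=1+\delta$.*

*When the first alternative in part 1 is promised, it remains NP-hard to output a matrix within distance $1/3$ of an SOSP of finite sensitivity.*

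### 5.3 Main Theoretical Result

**Theorem 3 (Three steering regimes).** *Fix a rational $0<\delta\le3/5$ and a level $\kappa_0<\infty$. Consider instances with $(\delta,n)$-RIP that are promised to have a rank-$k$ SOSP $M$ with $\kappa(M)\le\kappa_0$.*

1. ***Steering is unnecessary if $\kappa_0<\kappa_\star/2$.** The point $M$ is the only SOSP.*
2. ***Steering is efficient if $\kappa_0<\kappa_\star$.** The point $M$ is the unique global minimizer over $\mathcal M_{\le k}$. It can be computed to accuracy $\epsilon$ in time polynomial in the input size and $\log(1/\epsilon)$.*
3. ***Steering is NP-hard if $\kappa_0\ge\kappa_\star$.** It is NP-hard to approximate any SOSP of finite sensitivity.*

**Remark 1 (Steering can help in the middle regime).** Let $n=3$ and $k=2$, and let $H$ multiply diagonal entries by $\ell$ and off-diagonal entries by $L$. Take $M_\star=\operatorname{Diag}(1,0,0)$ and $\mathcal A^*w=\ell\operatorname{Diag}(0,1,\beta)$, with $\ell/L<\beta<1$. By (1), both $\operatorname{Diag}(1,1,0)$ and $\operatorname{Diag}(1,0,\beta)$ are SOSPs. As $\beta\downarrow\ell/L$, formula (2) shows that their sensitivities tend to $\max\{L\kappa_\star/2,\ell^{-1/2}\}$ and $\infty$. So the boundary in part 1 is also sharp as $\delta\to0$.

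**Remark 2 (Scope).** Our lower bounds concern the local, worst-direction sensitivity of exact SOSPs. They are compatible with the experiments of Shi and Ma, which measure finite random perturbations at approximate critical points.

## 6 Envelope Iteration Toward the Robust Critical Point

Hard thresholding must choose between nearly tied eigenvalues. The following map lets them share the rank budget.

For $0<\tau<1$ and $Y=\sum_iy_iv_iv_i^\top$, let $\mathcal S_\tau(Y)$ be the positive part of $Y$ if $y_{k+1}\le0$. Otherwise put

$$
\pi_i=\min\Big\{1,\frac{(y_i/\theta-\tau)_+}{1-\tau}\Big\},\qquad
\mathcal S_\tau(Y)=\sum_i\pi_i\max\{y_i,\theta\}\,v_iv_i^\top,
$$

where $\theta>0$ solves $\sum_i\pi_i=k$. A solution exists by continuity, and the equation is piecewise linear in $1/\theta$. Let $\mathcal S_1(Y)$ be any nearest point to $Y$ in $\mathcal M_{\le k}$.

> **Algorithm 1: Envelope iteration**
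>
> **Input:** $\mathcal A$, $y_w$, $k$, $\delta$, and $q\in\{1,2,\ldots,\infty\}$.
>
> 1. Set $\tau=(\ell+2\delta/q)/L$ and $Z_0=0$.
> 2. For $t=0,1,\ldots$, set $Z_{t+1}=\mathcal S_\tau\big(Z_t-L^{-1}\mathcal A^*(\mathcal A(Z_t)-y_w)\big)$.

**Theorem 4 (Convergence below the threshold).** *Assume $(\delta,2qk)$-RIP, read as $(\delta,n)$-RIP when $q=\infty$. If an SOSP $M$ has $\gamma:=\mu(M)-2\delta/q>0$, then*

$$
\|Z_t-M\|^2\le\Big(\frac{2\delta}{2\delta+\gamma}\Big)^t\|M\|^2 .
$$

*In particular, if $M$ has rank $k$ and $\kappa(M)<\kappa_q:=\kappa_\star/(1+1/q)$, then*

$$
\|Z_t-M\|^2\le\big(\kappa(M)/\kappa_q\big)^t\|M\|^2 .
$$

At full order, then, every fixed positive margin can be reached efficiently, while margin zero is NP-hard.

## 7 Conclusion

Under full-order RIP with $\delta\le3/5$, robust solutions can be found efficiently exactly below sensitivity $\sqrt{1+\delta}/(2\delta)$. From that level on, avoiding infinite sensitivity is NP-hard even after the optimization problem has been solved.

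Three questions remain open. With RIP of order only $2k$, we locate the threshold in $[\kappa_\star/2,\kappa_\star]$ but do not determine it. Our hard instances have $k$ proportional to $n$, so they do not settle bounded search rank. Finally, Theorem 1 reaches the threshold only up to a constant and makes no claim of average-case hardness.

## Appendix A: Missing Details and Proofs

### A.1 Details for Section 4

**Proof of Proposition 1.** Diagonalize $M$ and $G$ simultaneously. The operator $\mathcal C$ vanishes on matrices supported on the range of $M$. If $Mu=\lambda u$ with $\lambda>0$, $Mv=0$ and $Gv=-\beta v$, then $uv^\top+vu^\top$ is an eigenvector of $\mathcal C$ with eigenvalue $\beta/\lambda$. These two kinds of matrices span $T$, so $\lambda_{\max}(\mathcal C)=\rho$. For a corresponding unit eigenvector $\eta$,

$$
0\le\langle\eta,\mathcal Q\eta\rangle=\|\mathcal A\eta\|^2-\rho\le L-\rho. \tag{6}
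$$

Hence $\rho\le L$, strictly if $\mathcal Q\succ0$.

Any $M'\in\Sigma(w+e)$ near $M$ has rank $k$. Linearizing its criticality equation gives

$$
\mathcal Q\operatorname{Proj}_T(M'-M)=\operatorname{Proj}_T\mathcal A^*e+o(\|M'-M\|+\|e\|).
$$

Suppose $\kappa(M)<\infty$. Take $e=t\bar e$, choose $M'$ within $O(t)$ of $M$, divide by $t$, and pass to a subsequence as $t\to0$. This puts $\operatorname{Proj}_T\mathcal A^*\bar e$ in the range of $\mathcal Q$ for every $\bar e$. The map $\operatorname{Proj}_T\mathcal A^*$ is onto because $\mathcal A$ is injective on $T$. Thus $\mathcal Q\succ0$.

Conversely, suppose $\mathcal Q\succ0$. The implicit function theorem gives a unique nearby critical point for each small $e$. Its Hessian is positive definite, so it is an SOSP. Its derivative in $e$ is $J=\mathcal Q^{-1}\operatorname{Proj}_T\mathcal A^*$, and $\kappa=\|J\|_{\rm op}$ gives (2).

For (3), we may assume $\mathcal Q\succ0$. Since $J^*\mathcal Q\eta=\mathcal A\eta$,

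$$
\kappa\ge\|\mathcal A\eta\|\big/\|(H_T-\rho)\eta\|.
$$

Put $\rho'=\min\{\rho,\ell\}$. The function $t\mapsto\|(H_T-t)\eta\|^2$ decreases for $t\le\|\mathcal A\eta\|^2$, a range that contains $\rho$ by (6). Also, $(z-\rho')^2/z$ increases on $[\ell,L]$. Therefore

$$
\|(H_T-\rho)\eta\|^2\le\|(H_T-\rho')\eta\|^2\le\frac{(L-\rho')^2}L\|\mathcal A\eta\|^2 .
$$

Finally, $L-\rho'=2\delta+\max\{\mu,0\}$. ∎

**Proof of Lemma 1.** If $\rho=0$, then $G\succeq0$ and $GM=0$ give (4). If $\rho>0$, the matrix $M-G/\rho$ equals $M$ on the range of $M$ and has eigenvalues at most $\lambda_k(M)$ on its kernel. So $M$ is a nearest point to it in $\mathcal M_{\le k}$. Expanding $\|Z-M+G/\rho\|^2\ge\|G/\rho\|^2$ proves (4). The growth bound follows from RIP and

$$
F_w(Z)-F_w(M)=\langle G,Z-M\rangle+\tfrac12\|\mathcal A(Z-M)\|^2.
$$

For distinct SOSPs $M$ and $M'$, adding the two instances of (4) gives $2\ell\le\rho(M)+\rho(M')\le\rho(M)+L$. Hence $\mu(M)\le2\delta$. ∎

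**Proof of Theorem 1.** Below, $C$ denotes absolute constants. Put $N=\mathcal A^*w$ and $\nu=\sigma\sqrt{2n}$. Splitting matrices into orthogonal pieces of rank at most $k$ and polarizing RIP gives

$$
|\langle(H-\mathrm{Id})Z,Z'\rangle|\le8\delta\|Z\|\|Z'\|\qquad(\operatorname{rank}Z,\ \operatorname{rank}Z'\le8k). \tag{7}
$$

*Step 1: the top of the noise spectrum is flat.* Let $W$ be a standard Gaussian element of $\mathbb S^n$, for which $\mathbb E\lambda_1(W)\le\sqrt{2n}$. Its spectrum has the law of that of a tridiagonal matrix with centered diagonal and $i$-th off-diagonal entry $\chi_{n-i}/\sqrt2$ (Dumitriu and Edelman 2002). Test this matrix on the $4k$ constant unit vectors supported on the first consecutive blocks of length $h=\lceil\sqrt{n/k}\rceil$. Since $\mathbb E\chi_j\ge\sqrt{j-1}$,

$$
\mathbb E\sum_{i\le4k}\lambda_i(W)\ge4k(1-1/h)\sqrt{2(n-4kh)}\ge4k(1-C\varepsilon)\sqrt{2n}.
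$$

The sum of the top $j$ eigenvalues of $N$ is the maximum of $\langle N,P\rangle$ over rank-$j$ projectors $P$. For $j\le4k$, (7) puts the increment variances of this process within factors $1\pm8\delta$ of those for $\sigma W$. By the Sudakov–Fernique inequality, a centered Gaussian process with larger increment variances has a larger expected maximum. Thus

$$
\mathbb E\lambda_1(N)\le(1+C\varepsilon)\nu,\qquad \mathbb E\sum_{i\le4k}\lambda_i(N)\ge4k(1-C\varepsilon)\nu .
$$

The last sum is at most $2k\lambda_1(N)+2k\lambda_{2k+1}(N)$, so $\mathbb E\lambda_{2k+1}(N)\ge(1-C\varepsilon)\nu$. Each eigenvalue of $\pm N$ is $\sqrt2$-Lipschitz in $w$. Gaussian concentration gives, with the stated probability,

$$
\|N\|_{\rm op}\le(1+C\varepsilon)\nu,\qquad\lambda_{2k+1}(N)\ge(1-C\varepsilon)\nu .
$$

*Step 2: every SOSP has a small margin.* Let $M$ be an SOSP and $\Delta=M-M_\star$. By (4) with $Z=M_\star$,

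$$
\ell\|\Delta\|^2\le\langle N+G,\Delta\rangle\le\sqrt{2k}\,\|N\|_{\rm op}\|\Delta\|+\tfrac L2\|\Delta\|^2 .
$$

Hence $\|\Delta\|\le C\sqrt k\,\nu$. Put $E=\Delta-H\Delta$. Pairing $E$ with its best approximation of rank $k-r_\star$ in (7) shows that its $(k-r_\star)$-th singular value is at most $C\varepsilon\nu$.

Since $M-G=M_\star+N+E$, Weyl's inequalities give

$$
\lambda_1(-G)\ge\lambda_{k+1}(M-G)\ge\lambda_{2k+1}(N)-\lambda_{k+1}(-E)\ge(1-C\varepsilon)\nu>0 .
$$

So $G\not\succeq0$, and $M$ has rank $k$. Because $GM=0$, we also have

$$
\lambda_k(M)\le\lambda_k(M-G)\le\lambda_1(N)+\lambda_{k-r_\star}(E)\le(1+C\varepsilon)\nu .
$$

Therefore $\mu(M)\le C\varepsilon$, and (3) completes the proof. ∎

### A.2 Details for Section 5

Let $M$ be an SOSP of (5), and let $\Xi$ be the projection of $M-M_\star$ onto $\mathcal X$. Differentiating (5) gives

$$
G=LM-\Gamma,\qquad\Gamma=LM_\star+\ell I+2\delta\Xi. \tag{8}
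$$

**Lemma 2 (A strict gap encodes a solution).** *The matrix $M$ has rank $k$. If $\Xi$ is diagonal and $\rho(M)<L$, then $M=M(s)$ for a solution $s$.*

*Proof.* If $\operatorname{rank}M<k$, then $G\succeq0$, so $\Gamma\preceq LM$ has fewer than $k$ positive eigenvalues. This is impossible because its idle block is $\ell I_{k+1}$.

Now write $\Xi=\operatorname{Diag}x$ with $x=x(a)$, and put $r=r(a)$. Since $GM=0$, the range and kernel of $M$ are invariant under $\Gamma$. Its eigenvalues are at least $L\lambda_k(M)$ on the range and at most $\rho\lambda_k(M)$ on the kernel. As $\Gamma$ is diagonal and $\rho<L$, the range is spanned by a set $S$ of $k$ coordinates with

$$
\min_{j\in S}\Gamma_{jj}>\max_{j\notin S}\Gamma_{jj}. \tag{9}
$$

Moreover, $M$ is diagonal, with $M_{jj}=\Gamma_{jj}/L$ on $S$ and zero elsewhere.

*Counting.* By (9), coordinates with equal $\Gamma_{jj}$ lie all inside or all outside $S$. The $k+1$ idle coordinates are therefore outside. We have $k=dD+2p+1$ and $2p+1<D$, so $S$ contains the target, all $2p$ checks and exactly $d$ groups.

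If both groups of one variable were inside, both groups of another would be outside. Some inside group would then have $x_j\le1/2$ and some outside group would have $x_j\ge1/2$, contradicting (9). Thus $S$ contains exactly one group $(i,s_i)$ for each $i$, which defines $s\in\{\pm1\}^d$. Comparing the checks with the idle coordinates in (9) gives

$$
\|r\|_\infty<1. \tag{10}
$$

*Stationarity.* For $j\ne0$, the difference $M_{jj}-x_j$ equals $(\ell/L)(1-x_j)$ on $S$ and $-x_j$ off $S$. The projection property says that $\sum_{j\ne0}(M_{jj}-x_j)\,\partial x_j/\partial a_i=0$. The two groups of variable $i$ contribute

$$
\frac D4\Big(\frac\ell L+1\Big)(s_i-a_i)=\frac{D(s_i-a_i)}{2L},
$$

and the checks contribute $-(4\ell/L)(B^\top r)_i$. Hence

$$
s-a=\frac{8\ell}DB^\top r,\qquad r(s)=\Big(I+\frac{16\ell}DBB^\top\Big)r .
$$

By (10) and the choice of $D$, we have $\|r(s)\|_\infty<1+16\sqrt p\,\|B\|_F^2/D<2$. The entries of $r(s)$ are even integers, so $r(s)=0$. The last displayed matrix is positive definite, so $r=0$ and $a=s$. Substituting in (8) gives $M=M(s)$. ∎

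**Proof of Proposition 2.** For a solution $s$, the matrix $P=\operatorname{Diag}x(s)$ projects onto a set $S$ of $k$ coordinates. At $M(s)$ we have $G=-\ell(I-P)$ and $\lambda_k=1$. So $M(s)$ is critical with $\rho=\ell$, and it is a global minimizer by Lemma 1.

In the basic version $\Xi$ is always diagonal, so Lemma 2 proves part 1.

In the extended version, $F_w$ is invariant under conjugation by rotations of the $(j_1,j_2)$-plane. An SOSP of finite sensitivity is isolated, so small rotations fix it. This forces $M_{j_0j_1}=M_{j_0j_2}=0$, and then $\Xi$ is diagonal. Proposition 1 gives $\rho<L$, so Lemma 2 gives $M=M(s)$.

It remains to compute the sensitivity of $M(s)$. Its tangent space is the orthogonal sum of the diagonal matrices supported on $S$ and the lines spanned by $E_{ij}=e_ie_j^\top+e_je_i^\top$, with $i\in S$ and $j\ne i$. Both $H_T$ and $\mathcal C$ preserve each summand. On $E_{ij}$, the operator $\mathcal C$ acts as $\ell/M_{ii}$ if $j\notin S$, and as zero otherwise.

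If $s_d=1$, then $j_0\in S$ and $E_{j_0j_1}$ is tangent. Both $H_T$ and $\mathcal C$ act on it as $\ell$, so $\mathcal Q$ is singular and $\kappa=\infty$.

If $s_d=-1$, the two free off-diagonal directions are normal, so $H_T$ acts as $L$ on every tangent $E_{ij}$. By (2), the largest sensitivity on these lines is $\sqrt L/(L-\ell)=\kappa_\star$.

On the diagonal summand, $\mathcal C=0$. For $v=x(a)-x(0)$,

$$
\|v\|^2=\tfrac D2\|a\|^2+8\|Ba\|^2,\qquad\|v_S\|^2=\tfrac D4\|a\|^2+8\|Ba\|^2\le0.58\|v\|^2 .
$$

Hence $\|\Pi\eta\|^2\le0.58\|\eta\|^2$ on this summand, and there $H_T\succeq L-1.16\delta=1-0.16\delta$. Consequently

$$
\kappa_\star\le\kappa(M(s))\le\max\{\kappa_\star,(1-0.16\delta)^{-1/2}\}.
$$

For $\delta\le3/5$ we have $1-0.16\delta\ge0.904>0.9\ge\kappa_\star^{-2}$. For larger $\delta$, both terms of the maximum are below $1.1$. ∎

**Proof of Theorem 2.** Given triples of Boolean variables, it is NP-complete to decide whether some assignment makes exactly one variable true in each triple (Schaefer 1978).

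For part 2, use the basic version with one equation $s_h+s_i+s_j=-1$ per triple, and apply Proposition 2.

For part 1, introduce a new last variable $s_d$ and use the extended version with the equations

$$
s_h+s_i+s_j-2s_d=1 .
$$

The all-ones vector is a solution, so the reduction can output the global minimizer $M(\mathbf 1)$. The solutions with $s_d=-1$ are exactly the satisfying assignments, and Proposition 2 gives the claimed alternatives. Rounding the group entries of any matrix within $1/3$ of an SOSP of finite sensitivity recovers a satisfying assignment.

The construction takes polynomial time, with $n\le3k$ and $\Pi$ rational. To remove square roots, replace each block multiplied by $\sqrt{u/v}$, for integers $u,v$, with $uv$ copies multiplied by $1/v$. This preserves $H$ and $F_w$, and gives $m=O_\delta(n^2)=O_\delta(nk)$. Finally, take $\Lambda\ge\|w\|/\zeta$. ∎

### A.3 Details for Section 6

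We write each iterate as an average of matrices of rank at most $k$, as in Cai and Zhang (2014), and then sample from that average in the manner of Maurey's empirical method.

**Lemma 3.** *Let $Z=\mathcal S_\tau(Y)$, and define $U$ by $Y=(1-\tau)Z+\tau U$. Then $Z=\mathbb ER$ for a finitely valued random matrix $R$, every value of which is a nearest point to $U$ in $\mathcal M_{\le k}$.*

*Proof.* If $\tau=1$ or $y_{k+1}\le0$, take $R=Z$. Otherwise $U$ has eigenvalues

$$
u_i=\begin{cases}y_i,&y_i>\theta,\\ \theta,&\tau\theta\le y_i\le\theta,\\ y_i/\tau,&y_i<\tau\theta.\end{cases}
$$

The vector $\pi\in[0,1]^n$ has sum $k$, so it is the mean indicator of a random $k$-element set $S$. Such a set contains every $i$ with $u_i>\theta$ and no $i$ with $u_i<\theta$. Hence $R=\sum_{i\in S}u_iv_iv_i^\top$ is a nearest point, and its mean is $Z$. ∎

**Proof of Theorem 4.** Let $R_t$ and $U_t$ be given by Lemma 3 for $Z_t$, with $R_0=0$. Put

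$$
b_t=Z_t-M,\qquad \omega_t=\mathbb E\|R_t-Z_t\|^2,\qquad V_t=\|b_t\|^2+\omega_t/q,\qquad K=L\,\mathrm{Id}-H.
$$

With $G=G_w(M)$, the update reads

$$
Kb_t=L(1-\tau)b_{t+1}+L\tau(U_{t+1}-M)+G. \tag{11}
$$

The nearest-point property gives $\langle U_{t+1}-M,R_{t+1}-M\rangle\ge\frac12\|R_{t+1}-M\|^2$. Pair (11) with $b_{t+1}=\mathbb E(R_{t+1}-M)$ and apply (4). Since $L(1-\tau)=2\delta-2\delta/q$ and $L\tau-\rho=\gamma+4\delta/q$,

$$
\langle Kb_t,b_{t+1}\rangle\ge\Big(2\delta-\frac{2\delta}q\Big)\|b_{t+1}\|^2+\Big(\frac\gamma2+\frac{2\delta}q\Big)\big(\|b_{t+1}\|^2+\omega_{t+1}\big)\ge\Big(2\delta+\frac\gamma2\Big)V_{t+1}. \tag{12}
$$

For finite $q$, let $\hat b_t$ be the average of $q$ independent copies of $R_t-M$, drawn independently for different $t$. For $q=\infty$, let $\hat b_t=b_t$. In both cases $\mathbb E\hat b_t=b_t$ and $\mathbb E\|\hat b_t\|^2=V_t$.

The matrices $\hat b_t$, $\hat b_{t+1}$ and $\hat b_t-\hat b_{t+1}$ have rank at most $2qk$, since $M$ cancels in the difference. On such matrices RIP gives $0\le\langle KZ,Z\rangle\le2\delta\|Z\|^2$. Therefore

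$$
2\langle K\hat b_t,\hat b_{t+1}\rangle\le\langle K\hat b_t,\hat b_t\rangle+\langle K\hat b_{t+1},\hat b_{t+1}\rangle\le2\delta\big(\|\hat b_t\|^2+\|\hat b_{t+1}\|^2\big).
$$

Taking expectations gives $\langle Kb_t,b_{t+1}\rangle\le\delta(V_t+V_{t+1})$. Together with (12), this yields $(2\delta+\gamma)V_{t+1}\le2\delta V_t$. The first claim follows because $V_0=\|M\|^2$.

If $\vartheta=\kappa(M)/\kappa_q<1$, then (3) gives $\mu>0$ and $2\delta+\mu\ge(2\delta+2\delta/q)/\vartheta$. Hence $2\delta+\gamma\ge2\delta/\vartheta$, which proves the second claim. ∎

**Proof of Theorem 3.** In part 1, (3) gives $\mu>2\delta$, and Lemma 1 applies. Part 3 is Theorem 2. In part 2, (3) gives $\mu>0$, so Lemma 1 gives uniqueness, and Theorem 4 with $q=\infty$ gives the iteration count.

It remains to account for finite precision in part 2. Nearest points $R,R'$ to $U,U'$ satisfy $\langle U-U',R-R'\rangle\ge0$. Averaging in Lemma 3 gives $\langle Y-Y',Z-Z'\rangle\ge(1-\tau)\|Z-Z'\|^2$. So $\mathcal S_\tau$ is Lipschitz, and an approximate eigendecomposition evaluates it to any prescribed number of bits in polynomial time. For $q=\infty$, the one-step contraction above holds for an arbitrary symmetric $Z_t$. Rounding errors therefore accumulate only as a convergent geometric series. ∎
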